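\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[ruled]{algorithm2e}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vv}[1]{\mathbf{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Horizon-Free Regret in Adversarial Online Fisher Markets with Substitutable Items: an Anchored Proportional Response}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\textbf{Problem Definition:} In each of $T$ periods, $N$ buyers spend fixed budgets on $M$ perishable items, which are divided in proportion to the bids. A buyer sees her own current utility before bidding, but nobody else's. Online proportional response has regret independent of $T$ for Shmyrev's surrogate objective. We show that its regret in Nash welfare can still be linear in $T$, and ask whether any decentralized rule is horizon-free for Nash welfare itself.
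\textbf{Methodology/results:} We give such a rule, \emph{anchored proportional response}. For every sequence of linear utilities, with no distributional assumption and no bounds on the values, its cumulative logarithmic Nash welfare is at most $3M$ below that of the best fixed allocation, for all $N$ and $T$. Order $M$ is necessary already for two buyers when $T\ge M$. Against allocations that move a total $\ell_1$ distance $P$, the regret is at most $3M+4P\log(2T)$. Both bounds follow from a guarantee that each buyer secures alone, at the realized prices, whatever the others bid. They extend, with a factor $1/(1+\rho)$, to homogeneous concave utilities that are at least as substitutable as a CES function with exponent $\rho\in(-1,0]$. This range is exact for the individual guarantee. With at least three items, a buyer who holds at most a sixth of the money and faces arbitrary opponents has optimal regret against fixed bundles $\mathcal{O}(1)$ for $\rho>-1$, $\Theta(\log T)$ for $\rho=-1$, and $\Theta(T)$ for $\rho<-1$.
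\textbf{Managerial implications:} For these substitutable utilities, a platform needs no model of how values evolve and no reports of them. Any group of buyers that adopts the rule does as well, up to a constant independent of $T$, as under the best fixed division of its share of the supply.
\end{abstract}

\section{Introduction}

A Fisher market divides $M$ items among $N$ buyers who have budgets. When utilities are concave and homogeneous, its equilibrium maximizes the Nash welfare, the budget-weighted geometric mean of the utilities (\cite{eisenberg}). If the market never changes, linear buyers can find this equilibrium by themselves. Each repeatedly splits her budget in proportion to the utility that the items gave her in the last round. This is the proportional response dynamics (\cite{zhang,bdx}).

Many markets reopen with the same buyers and items but with different values:
\begin{enumerate}
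\item Shared computing: the worth of a machine to a team depends on the jobs it has that hour.
\item Advertising: the worth of a slot changes with the audience and with events that no bidder can forecast.
\item Food banks: the worth of a product to a branch depends on that week's local donations.
\end{enumerate}
Yang, Lee, Chen and Lin~\cite{source} proposed a model of such markets. Each buyer observes her own current values, places one round of bids, and spends exactly her budget for the period. They showed that an online version of proportional response has \emph{fairness regret} at most $\log MN$ under i.i.d.\ input. A bound that does not grow with the horizon is unusual in online learning.

Their regret is measured in the objective of Shmyrev's convex program (\cite{shmyrev}), which serves as a surrogate for Nash welfare. The two objectives have the same optimizers in a single period. Over many periods they do not, because the surrogate sees only the geometric mean of each value. The difference matters. Proposition~\ref{prop:opr} gives an i.i.d.\ market with two buyers and two items in which online proportional response leaves both buyers worse off than an equal split, by a constant factor in the long run.

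This leaves open the question behind their work. \emph{Can decentralized bidding have horizon-free regret in Nash welfare itself, and for which inputs?} There is reason for doubt. A central planner who knows all past values, but not the current ones, must suffer regret of order $\log T$. A buyer knows her own current values, but the prices she will pay depend on everybody else's. We show that for substitutable items the answer is nevertheless yes, on every input sequence.

\subsection{Main Contributions}

\noindent\textbf{Horizon-free fairness regret for arbitrary input.} In \emph{anchored proportional response}, a buyer responds to a privately maintained reference bundle instead of her last allocation. She uses only her own utilities and allocations, spends her budget exactly in each period, and need not know $N$ or $T$. For linear utilities the rule takes $\mathcal{O}(M)$ operations per period, and the regret in logarithmic Nash welfare against every fixed allocation is at most $3M$ (Corollary~\ref{cor:fair}). The values may be zero, unbounded, or chosen adaptively by an adversary. Every bidding rule has regret $\Omega(\min\{M,T\})$, even with two buyers and i.i.d.\ input (Theorem~\ref{thm:lower}).

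\medskip\noindent\textbf{A guarantee that each buyer secures alone.} A buyer who follows the rule has bounded regret, in logarithmic utility, against every fixed bundle that she could afford at the time-averaged prices. This holds however the others bid (Theorem~\ref{thm:main}). Hence every coalition that follows the rule is protected against the rest of the market.

\medskip\noindent\textbf{Moving benchmarks.} For linear utilities, the same rule has regret at most $3M+4P\log(2T)$ against every allocation sequence of path length $P$, including the period-by-period equilibria (Theorem~\ref{thm:moving}). Linear dependence on $P\le T$ is necessary, and the logarithm is necessary in the individual guarantee. A mixture of copies of the rule is horizon-free against periodic benchmarks of unknown period (Theorem~\ref{thm:periodic}).

\medskip\noindent\textbf{The exact limit of the individual guarantee.} The bounds above hold unchanged for smooth homogeneous gross substitutes. With a factor $1/(1+\rho)$, they hold for homogeneous concave utilities that are at least as substitutable as a constant elasticity of substitution (CES) function with exponent $\rho\in(-1,0]$. The value $\rho=-1$, which is elasticity $1/2$, is a sharp threshold. For $M\ge3$ and a budget share of at most $1/6$, the optimal individual regret against arbitrary opponents is bounded above the threshold, logarithmic at it, and linear below it (Theorem~\ref{thm:threshold}).

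\subsection{Related Work}

\paragraph{Distributed algorithms for Fisher markets.}
The mirror descent view of proportional response is due to \cite{bdx}. It was extended to CES utilities in \cite{cct18}. Gross substitutes were treated in \cite{cct25}, where a buyer bids in proportion to $x_j\,\partial_j u(\vv{x})$. We use this form of bid, evaluated at a different bundle. Asynchronous updates were studied in \cite{kln}. In all of these works the utilities are fixed. Tracking bounds for changing markets appear in \cite{chn}. For proportional response they cover CES exponents strictly between $0$ and $1$, and they depend on how much the utilities change per period. Our bound against fixed allocations has no such dependence.

\paragraph{Online Fisher markets.}
The closest work is \cite{source}. From it we take the model, the order of moves within a period, and the aim of a horizon-free bound. Another line of work allocates arriving items so as to maximize the welfare of \emph{cumulative} utilities, under stochastic input (\cite{gkp,lgk,ykk}) or in the sense of competitive analysis (\cite{abj,bggj}). That objective allows a buyer to be compensated in a later period. Ours, like that of \cite{source}, adds up the welfare of the separate periods, so the results are not comparable. Measuring a buyer's regret at the realized prices follows \cite{gkp}. It is a price-taking notion. For strategic behavior in the trading post, see \cite{bgm}.

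\paragraph{Online learning algorithms.}
Nash welfare is concave, so its negative logarithm is an exp-concave loss. A planner to whom all past utilities are disclosed can therefore obtain regret $\mathcal{O}(MN\log T)$ (\cite{cover,hak}). For exp-concave losses and moving benchmarks, the optimal rate in fixed dimension is $T^{1/3}P^{2/3}$ up to logarithms (\cite{bw}). A learner who sees the \emph{whole} current objective has no regret (\cite{kv}), but our buyers do not see the current prices. Optimistic learning gives small regret in fixed games when all players use it (\cite{sals}), and tracking in time-varying games is studied in \cite{dmsv}. Our proof shares with optimistic learning the idea of canceling the stability term of mirror descent against a negative term. Here that term comes from the trading post and is present against any opponents. We also use two standard devices: a floor on the weights (\cite{hw}) and a wealth-weighted mixture (\cite{cover}).

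\subsection{Notations}
Vectors are in boldface, $\vv{1}$ is the all-ones vector, and logarithms are natural. Inequalities, ratios and powers of vectors are taken coordinatewise, and $(c)_+=\max\{c,0\}$. For a probability vector $\vv{s}$, the weighted power mean is
\[
\mu_r(\vv{q};\vv{s})=\Big(\sum_{j:s_j>0}s_jq_j^{\,r}\Big)^{1/r}\quad(r\ne0),\qquad \mu_0(\vv{q};\vv{s})=\prod_{j:s_j>0}q_j^{s_j}.
\]
It is nondecreasing in $r$.

\section{Preliminaries}

\subsection{Static Fisher Markets}
There are $N\ge2$ buyers and $M\ge2$ divisible items, each in unit supply. Buyer $i$ has budget $B_i>0$, and $\sum_iB_i=1$. A \emph{utility} is a function $u:\R_+^M\to\R_+$ that is continuous, concave, nondecreasing, homogeneous of degree one, not identically zero, and differentiable at every $\vv{z}>0$. The main example is the linear utility $u(\vv{x})=\ip{\vv{v}}{\vv{x}}$ with $\vv{v}\ge0$ and $\vv{v}\neq0$.

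An \emph{allocation} $\vv{x}=(\vv{x}_1,\dots,\vv{x}_N)$ consists of nonnegative bundles with $\sum_i\vv{x}_i\le\vv{1}$. Its logarithmic Nash welfare is
\[
W(\vv{x})=\sum_iB_i\log u_i(\vv{x}_i).
\]
The maximizers of $W$ are the market equilibrium allocations (\cite{eisenberg}).

Let $\vv{z}>0$ and $\vv{g}=\nabla\log u(\vv{z})$. Monotonicity, Euler's identity and concavity give
\begin{equation}\label{eq:euler}
\vv{g}\ge0,\qquad \ip{\vv{g}}{\vv{z}}=1,\qquad u(\vv{w})\le u(\vv{z})\ip{\vv{g}}{\vv{w}}\quad\text{for all }\vv{w}\ge0 .
\end{equation}
In particular, the \emph{shares} $s_j(\vv{z})=z_jg_j$ form a probability vector.

\begin{definition}[$\rho$-substitutable utilities]\label{def:sub}
For $\rho\le0$, the class $\mathcal{U}_\rho$ consists of the utilities with
\begin{equation}\label{eq:sub}
u(\vv{x})\ge u(\vv{z})\,\mu_\rho\big(\vv{x}/\vv{z};\,\vv{s}(\vv{z})\big)\qquad\text{for all }\vv{x},\vv{z}>0 .
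\end{equation}
\end{definition}

The right side is the CES function with exponent $\rho$, and elasticity of substitution $1/(1-\rho)$, that is tangent to $u$ at $\vv{z}$. The class grows as $\rho$ decreases. By continuity, \eqref{eq:sub} remains true if $x_j=0$ for some items with $s_j(\vv{z})=0$.

\begin{lemma}\label{lem:class}
Let $\rho\le 0$.
\begin{enumerate}
\item Every CES utility with exponent in $[\rho,1]$ belongs to $\mathcal{U}_\rho$. In particular, linear and Cobb--Douglas utilities belong to $\mathcal{U}_0$.
\item If $U,u_1,\dots,u_K$ are $\rho$-substitutable, then so is the nested utility $U(u_1,\dots,u_K)$.
\item Suppose that $u$ has positive partial derivatives at all positive bundles and a unique demand at all positive prices. If this demand satisfies gross substitutes, that is, the demand for an item does not fall when other prices rise, then $u\in\mathcal{U}_0$.
\end{enumerate}
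\end{lemma}

\subsection{Online Fisher Markets}
We use the protocol of \cite{source}. In period $t=1,\dots,T$, buyer $i$ privately observes her utility $u_{i,t}$ and submits bids $b_{ij,t}\ge0$ with $\sum_jb_{ij,t}=B_i$. The trading post (\cite{ss}) then sets
\[
p_{j,t}=\sum_ib_{ij,t},\qquad x_{ij,t}=b_{ij,t}/p_{j,t},
\]
with $0/0=0$. Thus $\sum_jp_{j,t}=1$. We write $W_t$ for the logarithmic Nash welfare in period $t$. A possibly randomized strategy is \emph{admissible} if the bids depend only on the buyer's current and past utilities, her past bids and allocations, and past prices.

The utilities may depend on the history of play in any way. By \emph{arbitrary opponents} we mean that the other buyers may coordinate, know all utilities, and see the buyer's bids before placing their own. Against a deterministic strategy, the last ability adds nothing.

\section{Anchored Proportional Response for Online Fisher Markets}
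We first explain why bidding money helps a learner. We then state the algorithm and the performance metrics. When only one buyer is discussed, we drop the index $i$.

\subsection{Warm Up: Fixed Spending Against Fixed Quantities}
Take $B=1$. Suppose that a buyer wants to do as well as a bundle $\vv{z}>0$, and let $\vv{g}=\nabla\log u(\vv{z})>0$. If she bids the shares $s_j=z_jg_j$, she receives $x_j=z_j/q_j$, where $q_j=p_j/g_j$. So she automatically buys more of what turns out to be cheap, as in dollar-cost averaging. For $u\in\mathcal{U}_\rho$,
\[
\big[\log u(\vv{x})-1\big]-\big[\log u(\vv{z})-\ip{\vv{p}}{\vv{z}}\big]\ \ge\ \sum_js_j(q_j-1)-\log\mu_{-\rho}(\vv{q};\vv{s}).
\]
To second order in $\vv{q}-\vv{1}$, the right side is at least $\frac{1+\rho}{2}\sum_js_j(q_j-1)^2$.

Now let her learn $\vv{z}$ by mirror ascent on $\log u(\vv{z})-\ip{\vv{p}}{\vv{z}}$, whose gradient is $\vv{g}-\vv{p}$. Each step has a stability cost that is quadratic in $\vv{g}-\vv{p}$. The gain above is quadratic in the same quantity. For $\rho>-1$ it can therefore pay for a constant step size.

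Two things are needed to turn this intuition into a proof. First, $\vv{g}$ is unbounded, because a long-neglected item may suddenly become the only valuable one. The buyer knows that no price exceeds $1$, so she first enlarges her reference bundle until $\vv{g}\le\vv{1}$. Second, the usual entropy regularizer would cost an extra factor $\log N$ when summed over the buyers. We use a potential that is linear in the benchmark bundle.

\subsection{Anchored Proportional Response}
The buyer keeps a weight $a_j\in(0,1)$ for each item. The odds $y_j=a_j/(1-a_j)$ form her \emph{anchor}, a bundle per unit of budget. The first anchor is $\vv{1}$, which stands for her proportional share $B\vv{1}$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\SetKwInOut{Initial}{initial}
\Initial{$\eta=(1+\rho)/2$ and $a_{j,1}=1/2$ for all $j$. Write $\delta_t=1/(4t^2)$.}
\For{$t=1,2,\dots$}{
1. Set $y_{j,t}=a_{j,t}/(1-a_{j,t})$, observe $u_t$, and compute
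\[
\vv{z}_t\in\argmax_{\vv{z}\ge\vv{y}_t}\Big\{\log u_t(\vv{z})-\sum_jz_j\Big\},\qquad \vv{g}_t=\nabla\log u_t(\vv{z}_t).
\]
2. Bid $b_{j,t}=B\,z_{j,t}\,g_{j,t}$ and receive $\vv{x}_t$.\;
3. If $b_{j,t}=0$, keep $a_{j,t+1}=a_{j,t}$. Otherwise compute $p_{j,t}=b_{j,t}/x_{j,t}$ and set
\[
a_{j,t+1}=\max\big\{a_{j,t}\,e^{\eta(g_{j,t}-p_{j,t})},\ \delta_{t+1}\big\}.
\]
}
\caption{Anchored proportional response for one buyer, with parameter $\rho\in(-1,0]$}
\label{alg}
\end{algorithm}

The maximum in step 1 is attained because $u_t(\vv{z})\le u_t(\vv{1})\Vert\vv{z}\Vert_\infty$. Its optimality conditions are
\begin{equation}\label{eq:kkt}
g_{j,t}\le1\ \text{ for all }j,\qquad g_{j,t}=1\ \text{ whenever }z_{j,t}>y_{j,t}.
\end{equation}
By \eqref{eq:euler}, the bids add up to $B$.

For a linear utility the rule has a closed form. Take $\eta=1/2$ and
\[
g_{j,t}=\frac{v_{j,t}}{\max\{\ip{\vv{v}_t}{\vv{y}_t},\ \Vert\vv{v}_t\Vert_\infty\}} .
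\]
The buyer bids $By_{j,t}g_{j,t}$ on each item $j$ and puts any remaining money on a most valuable item.

The analysis rests on the following inequality between a product and a power mean.

\begin{lemma}\label{lem:mean}
For every $\lambda\in(0,1]$, every probability vector $\vv{s}$ and every $\vv{q}>0$,
\[
\prod_j\big(1-\lambda s_j+\lambda s_jq_j\big)^{1/\lambda}\ \ge\ \mu_{1-\lambda}(\vv{q};\vv{s}).
\]
\end{lemma}

Let $\tilde{a}_{j,t}$ be the updated weight before the floor is applied. That is, $\tilde a_{j,t}=a_{j,t}e^{\eta(g_{j,t}-p_{j,t})}$ if $b_{j,t}>0$, and $\tilde a_{j,t}=a_{j,t}$ otherwise. The next lemma shows that the weights stay in $(0,1)$, so the algorithm is well defined. It also shows that any shortfall against the enlarged anchor is paid for by the change in the weights, with no error term.

\begin{lemma}\label{lem:step}
Let $\rho\in(-1,0]$, $u_t\in\mathcal{U}_\rho$ and $\vv{a}_t\in(0,1)^M$. Whatever the other buyers bid, we have $\tilde{\vv{a}}_t\in(0,1)^M$, $u_t(\vv{x}_t)>0$, and
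\[
\log\frac{B\,u_t(\vv{z}_t)}{u_t(\vv{x}_t)}\ \le\ \frac1\eta\sum_j\log\frac{1-\tilde a_{j,t}}{1-a_{j,t}} .
\]
\end{lemma}

\subsection{Assumptions and Performance Metrics}
The guarantees for Algorithm~\ref{alg} need a single assumption. For linear utilities it holds with $\rho=0$.

\begin{assumption}\label{ass}
The parameter $\rho$ lies in $(-1,0]$, and every buyer $i$ who follows the algorithm has $u_{i,t}\in\mathcal{U}_\rho$ in every period.
\end{assumption}

\paragraph{Performance metrics.}
Benchmarks may be chosen in hindsight. We consider only benchmarks with positive utility in every period, since otherwise there is nothing to prove.

(i) The \emph{fairness regret} against allocations $\vv{w}_1,\dots,\vv{w}_T$ is
\[
\mathcal{F}=\sum_{t=1}^T\big[W_t(\vv{w}_t)-W_t(\vv{x}_t)\big].
\]

(ii) The \emph{individual regret} of buyer $i$ against bundles $\vv{w}_{i,1},\dots,\vv{w}_{i,T}\in\R_+^M$ is
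\[
\mathcal{R}_i=\sum_{t=1}^T\Big[B_i\log\frac{u_{i,t}(\vv{w}_{i,t})}{u_{i,t}(\vv{x}_{i,t})}+B_i-\ip{\vv{p}_t}{\vv{w}_{i,t}}\Big].
\]
The benchmark is charged for its bundles at the realized prices, and the buyer is charged her budget. In a single period, $\mathcal{R}_i\le0$ for all bundles says exactly that buyer $i$ receives an optimal affordable bundle. So $\mathcal{R}_i$ measures the violation of buyer optimality in the definition of equilibrium. It differs from the individual regret of \cite{source}, which compares with an equilibrium bundle directly. Corollary~\ref{cor:track} gives a bound of that kind.

If the bundles form allocations, then $\sum_i\ip{\vv{p}_t}{\vv{w}_{i,t}}\le1=\sum_iB_i$. Therefore
\begin{equation}\label{eq:sum}
\mathcal{F}\le\sum_i\mathcal{R}_i .
\end{equation}

The online proportional response of \cite{source} starts from uniform bids and sets $b_{ij,t}\propto v_{ij,t}x_{ij,t-1}$. It does not control $\mathcal{F}$.

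\begin{proposition}\label{prop:opr}
There is a linear market with two buyers, two items, equal budgets, and value profiles drawn i.i.d.\ with entries in $[1/8,4]$, in which online proportional response satisfies
$\mathcal{F}/T\to\frac12\log\frac{45}{32}>0$ almost surely against the equal split.
\end{proposition}

\section{Stationary Benchmarks}
In this section the input is arbitrary and the benchmark is the same in every period. The proofs are in Appendix~\ref{app:fixed}.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, suppose that buyer $i$ follows Algorithm~\ref{alg} against arbitrary opponents. Then for every sequence of utilities, every $T$ and every fixed bundle $\vv{w}\in\R^M_+$,
\[
\mathcal{R}_i\le\frac{3}{2(1+\rho)}\big(\Vert\vv{w}\Vert_1+MB_i\big).
\]
\end{theorem}

In particular, let $\vv{w}$ cost at most $B_i$ at the average prices $\frac1T\sum_t\vv{p}_t$. Then the geometric mean of the ratios $u_{i,t}(\vv{x}_{i,t})/u_{i,t}(\vv{w})$ is at least
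\[
\exp\Big(-\frac{3\,(M+\Vert\vv{w}\Vert_1/B_i)}{2(1+\rho)\,T}\Big).
\]

\begin{corollary}\label{cor:fair}
Under Assumption~\ref{ass}, suppose that the buyers in a set $S$ follow Algorithm~\ref{alg}, and let $B_S=\sum_{i\in S}B_i$. Whatever the other buyers do, all fixed bundles with $\sum_{i\in S}\vv{w}_i\le B_S\vv{1}$ satisfy
\[
\sum_{t=1}^T\sum_{i\in S}\frac{B_i}{B_S}\log\frac{u_{i,t}(\vv{w}_i)}{u_{i,t}(\vv{x}_{i,t})}\le\frac{3M}{1+\rho}.
\]
In particular, if all buyers follow the algorithm, then $\mathcal{F}\le 3M/(1+\rho)$ against every fixed allocation.
\end{corollary}

When everybody follows the algorithm, the first inequality holds for all coalitions at once. This is an online form of the core property of equilibrium. For a single buyer it is proportionality. The bounds hold on every sample path, so they cover the i.i.d., corrupted, ergodic and periodic inputs of \cite{source}, with no term for the amount of corruption or the mixing time.

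The dependence on $M$ cannot be improved. In particular, no rule has Nash welfare regret $\mathcal{O}(\log MN)$ for all nonnegative values.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Consider two buyers with equal budgets and any admissible strategies, which may also share randomness and observe all past utilities. For all $M\ge2$ and $T\ge1$, there are a distribution over profiles of linear utilities with values in $\{0,1,2,3\}$ and a fixed allocation such that i.i.d.\ input gives
\[
\E[\mathcal{F}]\ge c\min\{M,T\}.
\]
\end{theorem}

\noindent\textbf{Remark.} Seeing one's own current utility is essential. Take two buyers with equal budgets, and let $(\vv{v}_{1,t},\vv{v}_{2,t})$ be either $((1,0),(0,1))$ or $((0,1),(1,0))$. Suppose that a planner must choose $\vv{x}_t$ first, and put $\theta=(x_{11,t}+x_{22,t})/2$. The welfare is at most $\log\theta$ in the first case and $\log(1-\theta)$ in the second, with equality for symmetric allocations that use the whole supply. This is binary prediction with logarithmic loss. Its minimax regret against constant predictions is $\frac12\log T+\mathcal{O}(1)$ (\cite[Chapter~9]{cbl}).

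\section{Non-stationary Benchmarks}
When the market changes, a fixed allocation may be a weak benchmark. We now allow the benchmark to move. The proofs are in Appendix~\ref{app:moving}.

\subsection{Benchmarks of Bounded Path Length}
The \emph{path length} of a sequence of bundles is $P_i=\sum_{t=2}^T\Vert\vv{w}_{i,t}-\vv{w}_{i,t-1}\Vert_1$. For a sequence of allocations it is $P=\sum_iP_i$. The algorithm is unchanged and does not know these quantities.

\begin{theorem}\label{thm:moving}
Under Assumption~\ref{ass}, a buyer $i$ who follows Algorithm~\ref{alg} against arbitrary opponents has, for every sequence of bundles,
\[
\mathcal{R}_i\le\frac1{1+\rho}\Big[\frac32\big(\Vert\vv{w}_{i,1}\Vert_1+MB_i\big)+4P_i\log(2T)\Big].
\]
If all buyers follow it, then against every sequence of allocations,
\[
\mathcal{F}\le\frac{3M+4P\log(2T)}{1+\rho}.
\]
\end{theorem}

\begin{corollary}\label{cor:track}
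Under Assumption~\ref{ass}, let all buyers follow Algorithm~\ref{alg}. Let $\vv{x}_t^\ast$ be any equilibrium allocation of period $t$, let $P^\ast$ be the path length of this sequence, and put $G=(3M+4P^\ast\log(2T))/(1+\rho)$. Then $\sum_t[\max_{\vv{x}}W_t(\vv{x})-W_t(\vv{x}_t)]\le G$, and every buyer $i$ satisfies
\[
\sum_{t=1}^T\Big(1-\frac{u_{i,t}(\vv{x}_{i,t})}{u_{i,t}(\vv{x}^\ast_{i,t})}\Big)_+\le\sqrt{\frac{2GT}{B_i}} .
\]
\end{corollary}

The bound on $\mathcal{F}$ is optimal up to the logarithm when $M+P\le T$. The logarithm cannot be removed from the bound on $\mathcal{R}_i$.

\begin{proposition}\label{prop:movinglower}
There is an absolute constant $c>0$ such that the following hold for linear utilities.
\begin{enumerate}
\item For strategies as in Theorem~\ref{thm:lower} and every $P\ge0$, some input gives $\E[\mathcal{F}]\ge c\min\{P,T\}$ against allocations of path length at most $P$.
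\item Let $M\ge3$ and $B_i\le1/6$, let $T$ be sufficiently large, and let $K\le\sqrt T$ be a positive integer. For every admissible strategy, arbitrary opponents can force $\E[\mathcal{R}_i]\ge cB_iK\log T$ against bundles, chosen in hindsight, with $\Vert\vv{w}_{i,1}\Vert_1\le6B_i$ and $P_i\le20B_iK$.
\end{enumerate}
\end{proposition}

\subsection{Periodic Benchmarks}
A seasonal benchmark can have path length linear in $T$, so it needs a separate argument. Because Theorem~\ref{thm:main} assumes nothing about the opponents, a buyer can combine several rules without coordinating with anybody.

Let her simulate countably many bidding rules on the realized prices. Rule $k$ proposes bids $\vv{b}_t^k$ that sum to $B$, and is credited with the \emph{virtual bundle} $\vv{x}_t^k=\vv{b}_t^k/\vv{p}_t$. Let $\mathcal{R}^k$ be the individual regret computed with these bundles. Given positive prior weights $\pi_{k,1}$ that sum to one, the \emph{mixture} bids $\sum_k\pi_{k,t}\vv{b}_t^k$ and updates $\pi_{k,t+1}\propto\pi_{k,t}\,u_t(\vv{x}_t^k)$. This is the construction of \cite{cover}.

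\begin{lemma}\label{lem:mix}
If all virtual bundles have positive utility, then the mixture satisfies $\mathcal{R}\le\mathcal{R}^k+B\log(1/\pi_{k,1})$ for every $k$ and every benchmark.
\end{lemma}

For $Q\ge1$, let rule $Q$ run a separate copy of Algorithm~\ref{alg} on each residue class of periods modulo $Q$. Give this rule prior weight $1/(Q(Q+1))$.

\begin{theorem}\label{thm:periodic}
Under Assumption~\ref{ass}, suppose that every buyer uses this mixture. Then for every input, every $T$ and $Q$, and every sequence of allocations with $\vv{w}_{t+Q}=\vv{w}_t$,
\[
\mathcal{F}\le\frac{3MQ}{1+\rho}+\log\big(Q(Q+1)\big).
\]
\end{theorem}

\section{Complementary Items}
The gain from bidding money shrinks as the items become more complementary, and our bounds diverge as $\rho$ decreases to $-1$. No other strategy keeps the individual regret bounded at that point.

Fix $M$, a buyer $i$ and $\rho\le0$. Consider the worst case of $\E[\sup_{\vv{w}}\mathcal{R}_i]$ over utilities in $\mathcal{U}_\rho$ and arbitrary opponents, where $\vv{w}$ ranges over fixed bundles in $[0,1]^M$. Let $\mathcal{R}^\ast_\rho(T)$ be its infimum over the admissible strategies of buyer $i$, which may depend on $\rho$ and $T$.

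\begin{theorem}\label{thm:threshold}
Let $M\ge3$ and $B_i\le1/6$. As $T\to\infty$, with constants that depend on $M$, $B_i$ and $\rho$,
\[
\mathcal{R}_\rho^\ast(T)=\begin{cases}\mathcal{O}(1)&\text{if }-1<\rho\le0,\\ \Theta(\log T)&\text{if }\rho=-1,\\ \Theta(T)&\text{if }\rho<-1.\end{cases}
\]
Both lower bounds hold for a single CES utility that does not change over time.
\end{theorem}

The proof is in Appendix~\ref{app:threshold}. At $\rho=-1$, the opponents can move prices in a direction along which fixed spending gains nothing, so the buyer bears the ordinary cost of learning. Below $-1$, price fluctuations hurt her in every period. The same exponent is known to separate tractable from PPAD-hard CES exchange economies (\cite{cmpv,cpy}).

\section{Conclusions and Future Works}
When utilities are homogeneous and sufficiently substitutable, one round of bids per period gives horizon-free regret in Nash welfare against fixed allocations. No stochastic model is needed, and the optimal order is the number of items. The reason is that a buyer who commits money instead of quantities gains from her errors in forecasting prices, and the gain is large enough to pay for correcting them.

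Several questions remain. Theorem~\ref{thm:threshold} concerns what one buyer can secure alone. It does not rule out bounded fairness regret for $\rho\le-1$ when all buyers cooperate, and Leontief utilities are the natural test. We also do not know whether cooperation removes the logarithm from the bound on $\mathcal{F}$ in Theorem~\ref{thm:moving}. Finally, our guarantees take the realized prices as given. They do not bound what a large buyer can gain by influencing them.

\appendix

\section{Proofs in Section 2}

\subsection{Proof of Lemma~\ref{lem:class}}
\begin{proof}
(1) A CES utility with exponent $\rho'$ satisfies $u(\vv{x})=u(\vv{z})\,\mu_{\rho'}(\vv{x}/\vv{z};\vv{s}(\vv{z}))$, and $\mu_{\rho'}\ge\mu_\rho$.

(2) Let $\vv{s}^k$ be the shares of $u_k$ at $\vv{z}$, and let $\sigma_k$ be the shares of $U$ at $(u_k(\vv{z}))_k$. By the chain rule, the nested utility has shares $\sum_k\sigma_k\vv{s}^k$. Apply \eqref{eq:sub} first to $U$ and then to each $u_k$. The $\sigma$-weighted $\rho$-mean of the numbers $\mu_\rho(\vv{x}/\vv{z};\vv{s}^k)$ equals $\mu_\rho(\vv{x}/\vv{z};\sum_k\sigma_k\vv{s}^k)$, which gives the claim.

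(3) Let $C(\vv{p})=1/\max\{u(\vv{w}):\vv{w}\ge0,\ \ip{\vv{p}}{\vv{w}}\le1\}$ be the cost of a unit of utility. Let $\sigma_j(\vv{p})$ be the fraction of the budget spent on item $j$. It does not change when all prices are scaled. Since demand is unique, Shephard's lemma shows that $C$ is continuously differentiable with $\partial\log C/\partial\log p_j=\sigma_j$.

Fix $\vv{x},\vv{z}>0$, and put $\vv{g}=\nabla\log u(\vv{z})$, $\vv{g}'=\nabla\log u(\vv{x})$ and $\vv{s}=\vv{s}(\vv{z})$. By \eqref{eq:euler}, $C(\vv{g})=1/u(\vv{z})$, $C(\vv{g}')=1/u(\vv{x})$ and $\sigma_j(\vv{g})=s_j$. Let $d_j=\log(g_j'/g_j)$, and consider the prices $p_j(\theta)=g_je^{\min\{d_j,\theta\}}$. If $d_j>\theta$, then $e^{-\theta}\vv{p}(\theta)$ agrees with $\vv{g}$ in coordinate $j$ and is no larger elsewhere. Gross substitutes then gives $\sigma_j(\vv{p}(\theta))\le s_j$. Hence
\[
\log\frac{u(\vv{z})}{u(\vv{x})}=\min_jd_j+\int_{\min_jd_j}^{\max_jd_j}\sum_{j:d_j>\theta}\sigma_j(\vv{p}(\theta))\,d\theta\le\sum_js_jd_j .
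\]
By Jensen's inequality, $\sum_js_j\log(g_j'x_j/s_j)\le\log\ip{\vv{g}'}{\vv{x}}=0$. Since $s_j=g_jz_j$, this says $\sum_js_jd_j\le-\sum_js_j\log(x_j/z_j)$. We obtain \eqref{eq:sub} with $\rho=0$.
\end{proof}

\section{Proofs in Section 3}

\subsection{Proof of Lemma~\ref{lem:mean}}
\begin{proof}
We may assume $\vv{s}>0$. For $\lambda=1$, multiply the weighted AM--GM inequalities $1-s_j+s_jq_j\ge q_j^{s_j}$.

Let $\lambda<1$. Put $\tau=1-\lambda$, $Z=\sum_js_jq_j^\tau$ and $\nu_j=s_jq_j^\tau/Z$. For $\nu\in(0,1]$ define
\[
k_j(\nu)=\nu\log\frac{\nu}{s_j}+\frac{1-\lambda\nu}{\lambda}\log\frac{1-\lambda\nu}{1-\lambda s_j}.
\]
Concavity of the logarithm, with weights $\lambda\nu_j$ and $1-\lambda\nu_j$, gives
\[
\frac1\lambda\log(1-\lambda s_j+\lambda s_jq_j)\ge\nu_j\log\frac{s_jq_j}{\nu_j}+\frac{1-\lambda\nu_j}{\lambda}\log\frac{1-\lambda s_j}{1-\lambda\nu_j}=\nu_j\log q_j-k_j(\nu_j).
\]
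We have $k_j(s_j)=k_j'(s_j)=0$ and
\[
k_j''(\nu)=\frac1{\nu(1-\lambda\nu)}\le\frac1{\tau\nu}\qquad\text{on }(0,1].
\]
Integrating twice from $s_j$ gives $k_j(\nu)\le\frac1\tau\big(\nu\log\frac\nu{s_j}-\nu+s_j\big)$. Now sum over $j$ and use $\sum_j\nu_j=\sum_js_j=1$:
\[
\frac1\lambda\sum_j\log(1-\lambda s_j+\lambda s_jq_j)\ge\sum_j\nu_j\Big(\log q_j-\frac1\tau\log\frac{\nu_j}{s_j}\Big)=\frac1\tau\log Z=\log\mu_\tau(\vv{q};\vv{s}).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:step}}
\begin{proof}
Drop the index $t$. Let $s_j=z_jg_j$ and $J=\{j:s_j>0\}$. For $j\in J$, both $g_j$ and $p_j$ lie in $(0,1]$, the former by \eqref{eq:kkt}. Put $q_j=p_j/g_j$ for $j\in J$. Then $x_j=Bz_j/q_j$ on $J$, so \eqref{eq:sub} gives
\begin{equation}\label{eq:short}
u(\vv{x})\ge\frac{B\,u(\vv{z})}{\mu_{-\rho}(\vv{q};\vv{s})}>0 .
\end{equation}

Let $D_j=(1-\tilde a_j)/(1-a_j)$. It equals $1$ outside $J$, and $D_j=1+y_j(1-e^{\eta(g_j-p_j)})$ on $J$. Fix $j\in J$. For $\zeta\in(0,1]$, the numbers $\zeta-g_j$ and $\log(\zeta/g_j)$ have the same sign, and $|\zeta-g_j|\le|\log(\zeta/g_j)|$. So $e^{-\eta(\zeta-g_j)}\ge(\zeta/g_j)^{-\eta}$ for $\zeta\ge g_j$, and the reverse holds for $\zeta\le g_j$. Whether $p_j$ is above or below $g_j$, it follows that
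\[
1-e^{\eta(g_j-p_j)}=\eta\int_{g_j}^{p_j}e^{-\eta(\zeta-g_j)}\,d\zeta\ \ge\ \eta\int_{g_j}^{p_j}(\zeta/g_j)^{-\eta}\,d\zeta=\lambda g_j\big(q_j^{1-\eta}-1\big),
\]
where $\lambda=\eta/(1-\eta)$. Since $0<\eta\le1/2$, we have $\lambda\in(0,1]$.

If $z_j=y_j$, then $y_jg_j=s_j$. If $z_j>y_j$, then $y_jg_j\le s_j$, and \eqref{eq:kkt} gives $g_j=1$, so that $q_j^{1-\eta}-1\le0$. In both cases,
\[
D_j\ge1+\lambda y_jg_j\big(q_j^{1-\eta}-1\big)\ge1-\lambda s_j+\lambda s_jq_j^{1-\eta}>0 .
\]
This proves $\tilde a_j<1$, and clearly $\tilde a_j>0$.

Apply Lemma~\ref{lem:mean} to the vector $\vv{q}^{1-\eta}$ on $J$. Since $(1-\lambda)(1-\eta)=1-2\eta=-\rho$,
\[
\frac{1-\eta}{\eta}\sum_j\log D_j\ge\log\mu_{1-\lambda}\big(\vv{q}^{1-\eta};\vv{s}\big)=(1-\eta)\log\mu_{-\rho}(\vv{q};\vv{s}).
\]
Divide by $1-\eta$ and combine with \eqref{eq:short}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:opr}}
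\begin{proof}
Let $\theta_t$ be i.i.d.\ and uniform on $\{4,1/8\}$. Put $\vv{v}_{1,t}=(1,\theta_t)$ and $\vv{v}_{2,t}=(\theta_t,1)$. By symmetry, both prices equal $1/2$ in every period, and
\[
\frac{x_{12,t}}{x_{11,t}}=\frac{x_{21,t}}{x_{22,t}}=\prod_{\tau=2}^t\theta_\tau .
\]
Since $\E\log\theta_t=-\frac12\log2<0$, this product tends to $0$ almost surely. Both utilities therefore tend to $1$, and $W_t(\vv{x}_t)\to0$. The equal split has welfare $\log\frac{1+\theta_t}2$, whose mean is $\frac12\log(\frac52\cdot\frac9{16})=\frac12\log\frac{45}{32}$. The strong law of large numbers completes the proof.
\end{proof}

\section{Proofs in Section 4}\label{app:fixed}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
For $\vv{a}\in(0,1)^M$ and $\vv{w}\ge0$, define the potential
\[
V(\vv{a},\vv{w})=\frac1\eta\sum_j\Big[w_j\log\frac1{a_j}+B\log\frac1{1-a_j}\Big]\ \ge0 .
\]

\textbf{The update.} By \eqref{eq:euler} and the inequality $\log c\le c-1$,
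\[
B\log\frac{u_t(\vv{w})}{B\,u_t(\vv{z}_t)}\le B\log\frac{\ip{\vv{g}_t}{\vv{w}}}{B}\le\ip{\vv{g}_t}{\vv{w}}-B .
\]
For every $j$ we have $g_{j,t}-p_{j,t}\le\frac1\eta\log(\tilde a_{j,t}/a_{j,t})$. This is an equality if $b_{j,t}>0$. Otherwise $g_{j,t}=0$ and the right side is $0$. Adding $B$ times the inequality of Lemma~\ref{lem:step}, we obtain
\[
B\log\frac{u_t(\vv{w})}{u_t(\vv{x}_t)}+B-\ip{\vv{p}_t}{\vv{w}}\le\ip{\vv{g}_t-\vv{p}_t}{\vv{w}}+\frac B\eta\sum_j\log\frac{1-\tilde a_{j,t}}{1-a_{j,t}}\le V(\vv{a}_t,\vv{w})-V(\tilde{\vv{a}}_t,\vv{w}).
\]

\textbf{The floor.} By induction, $a_{j,t}\ge\delta_t$ for all $j$ and $t$. Write $\delta=\delta_{t+1}$, and suppose that the floor raises $\tilde a_{j,t}$ to $\delta$. This does not increase the term $w_j\log(1/a_j)$. Moreover, $\tilde a_{j,t}\ge\delta e^{-\eta p_{j,t}}\ge\delta(1-\eta p_{j,t})$, so
\[
\log\frac{1-\tilde a_{j,t}}{1-\delta}\le\frac{\delta-\tilde a_{j,t}}{1-\delta}\le\eta\,p_{j,t}\,\frac{\delta}{1-\delta}.
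\]
The prices sum to at most one, so the floor increases $V$ by at most $B\delta/(1-\delta)$. Thus, for every $\vv{w}$,
\begin{equation}\label{eq:period}
B\log\frac{u_t(\vv{w})}{u_t(\vv{x}_t)}+B-\ip{\vv{p}_t}{\vv{w}}\le V(\vv{a}_t,\vv{w})-V(\vv{a}_{t+1},\vv{w})+\frac{B}{4(t+1)^2-1}.
\end{equation}

\textbf{Summation.} We have $\sum_{k\ge2}1/(4k^2-1)=1/6$ and $V(\vv{a}_1,\vv{w})=\frac{2\log2}{1+\rho}(\Vert\vv{w}\Vert_1+MB)$. Also $B/6\le MB/12$ and $2\log2+1/12<3/2$. Since $1+\rho\le1$, it follows that
\begin{equation}\label{eq:init}
V(\vv{a}_1,\vv{w})+\frac B6\le\frac{3}{2(1+\rho)}\big(\Vert\vv{w}\Vert_1+MB\big).
\end{equation}
Summing \eqref{eq:period} over $t$ and using $V\ge0$ proves the theorem.
\end{proof}

\noindent\textbf{Remark.} The proofs of Lemma~\ref{lem:step} and Theorem~\ref{thm:main} use only three facts about the market. The prices are nonnegative with sum at most one, they are positive on the items that receive a bid, and $\vv{x}_t=\vv{b}_t/\vv{p}_t$. Both results therefore also apply to the virtual bundles of a simulated copy of the algorithm.

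\subsection{Proof of Corollary~\ref{cor:fair}}
\begin{proof}
We have $\sum_{i\in S}\ip{\vv{p}_t}{\vv{w}_i}\le B_S$ and $\sum_{i\in S}\Vert\vv{w}_i\Vert_1\le MB_S$. By Theorem~\ref{thm:main},
\[
\sum_t\sum_{i\in S}B_i\log\frac{u_{i,t}(\vv{w}_i)}{u_{i,t}(\vv{x}_{i,t})}\le\sum_{i\in S}\mathcal{R}_i\le\frac{3MB_S}{1+\rho}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
\textbf{One pair of items.} Consider two items, all other items being worthless. Buyer 1 has values $(2,1)$ if her type is $\alpha=0$, and $(1,0)$ if $\alpha=1$. Buyer 2 has values $(3,1)$ if her type is $\beta=0$, and $(1,0)$ if $\beta=1$. Let $f_{\alpha\beta}$ and $h_{\alpha\beta}$ be the amounts of the first item received by buyers 1 and 2. The equilibrium prices are unique, and they determine these amounts in every optimal allocation:
\[
\begin{array}{c|cccc}
(\alpha,\beta)&(0,0)&(0,1)&(1,0)&(1,1)\\\hline
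\text{prices}&(2/3,1/3)&(2/3,1/3)&(3/4,1/4)&(1,0)\\
(f_{\alpha\beta},h_{\alpha\beta})&(1/4,3/4)&(1/4,3/4)&(2/3,1/3)&(1/2,1/2)
\end{array}
\]
Suppose that each buyer's bids depend only on her own type. She may put any part of her budget on worthless items. Then
\begin{equation}\label{eq:cross}
f_{00}\,f_{11}\,h_{01}\,h_{10}=f_{01}\,f_{10}\,h_{00}\,h_{11}.
\end{equation}
Indeed, each side is the product of the four possible bids on the first item, divided by the product of its four possible prices. If one of these prices is zero, both sides vanish. The optimal amounts violate \eqref{eq:cross}, since they give $1/32$ on the left and $1/16$ on the right.

The quadruples of allocations of the two items that satisfy \eqref{eq:cross} form a compact set. The welfare loss, averaged over the four type profiles, is lower semicontinuous on this set and takes values in $(0,\infty]$. It is therefore at least an absolute constant $c_0>0$.

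\textbf{Many pairs.} Form $K=\lfloor M/2\rfloor$ disjoint pairs of items. Before play begins, draw independent uniform types for each pair. In each period, choose a uniformly random pair and give it the values above, all other items being worthless. Given the types, this input is i.i.d. Allocating every pair optimally gives one fixed allocation that is optimal in every period. So every term of $\mathcal{F}$ is nonnegative.

Consider a period in which the chosen pair appears for the first time. Condition on the past, on the identity of the pair, and on the buyers' random seeds. The pair's types are still uniform, and each buyer's bids are a function of her own type. The expected loss in this period is thus at least $c_0$. The expected number of such periods is $K(1-(1-1/K)^T)\ge(1-1/e)\min\{K,T\}$, and $K\ge M/3$. Finally, fix types for which the expected regret is at least its average over the types.
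\end{proof}

\section{Proofs in Section 5}\label{app:moving}

\subsection{Proof of Theorem~\ref{thm:moving}}
\begin{proof}
Apply \eqref{eq:period} in period $t$ to the bundle $\vv{w}_t$ and sum over $t$. Since $V\ge0$,
\[
\mathcal{R}\le V(\vv{a}_1,\vv{w}_1)+\frac B6+\sum_{t=2}^T\big[V(\vv{a}_t,\vv{w}_t)-V(\vv{a}_t,\vv{w}_{t-1})\big].
\]
For $t\le T$ we have $0\le\log(1/a_{j,t})\le\log(1/\delta_t)\le2\log(2T)$. Each bracket is therefore at most $\frac{4\log(2T)}{1+\rho}\Vert\vv{w}_t-\vv{w}_{t-1}\Vert_1$. Together with \eqref{eq:init}, this gives the first claim. The second follows from \eqref{eq:sum} and $\sum_i\Vert\vv{w}_{i,1}\Vert_1\le M$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:track}}
\begin{proof}
The first claim is Theorem~\ref{thm:moving}. Fix $t$, and let $r_k=u_{k,t}(\vv{x}_{k,t})/u_{k,t}(\vv{x}_{k,t}^\ast)$. By optimality of $\vv{x}_t^\ast$ and concavity of the utilities, for $\epsilon\in(0,1)$,
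\[
0\ge W_t\big((1-\epsilon)\vv{x}_t^\ast+\epsilon\vv{x}_t\big)-W_t(\vv{x}_t^\ast)\ge\sum_kB_k\log\big(1+\epsilon(r_k-1)\big).
\]
Dividing by $\epsilon$ and letting $\epsilon\to0$ gives $\sum_kB_k(r_k-1)\le0$. Hence
\[
W_t(\vv{x}_t^\ast)-W_t(\vv{x}_t)\ge\sum_kB_k(r_k-1-\log r_k)\ge\frac{B_i}2(1-r_i)_+^2 .
\]
Sum over $t$ and apply the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:movinglower}}
We use the following observation here and in Appendix~\ref{app:threshold}.

\begin{lemma}\label{lem:fix}
If $M\ge3$ and $B\le1/6$, then arbitrary opponents can make the prices of items 1 and 2 equal to any point of $[1/6,1/3]^2$, whatever the buyer bids.
\end{lemma}
\begin{proof}
The buyer bids at most $1/6$ on each item. The opponents add the missing amounts, which total at most $2/3\le1-B$, and spend the rest on item 3.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:movinglower}]
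(1) Use one pair of items from the proof of Theorem~\ref{thm:lower}. Draw fresh types in each of the first $K=\min\{T,\lfloor P/4\rfloor+1\}$ periods, and keep the last types afterwards. Let the benchmark allocate this pair optimally in every period, without changing after period $K$, and leave the other items unallocated. Its path length is at most $4(K-1)\le P$. The expected regret is at least $c_0K$, so some sequence of types attains this bound.

(2) Let $u_t(\vv{x})=x_1+x_2$. The opponents set $p_{1,t}=1/4$. Independently in each period, they set $p_{2,t}=1/6$ with probability $1/3$, and $p_{2,t}=1/3$ otherwise. Then $\E[1/p_{2,t}]=4=1/p_{1,t}$. So $\E\,u_t(\vv{x}_t)\le4B$ for every strategy, and $\E\log u_t(\vv{x}_t)\le\log(4B)$.

Take $K$ disjoint blocks of $n=\lfloor T/K\rfloor\ge\lfloor\sqrt T\rfloor$ consecutive periods. In each block, select a longest run of periods with $p_{2,t}=1/6$. The benchmark holds $6B$ units of item 2 during these runs and $4B$ units of item 1 at all other times. It costs exactly $B$ in each period, and its path length is at most $20BK$. Thus $\E[\mathcal{R}]$ is at least $B\log(3/2)$ times the expected total length of the selected runs.

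Let $\ell=\lfloor\frac12\log_3n\rfloor$. A block contains $\lfloor n/\ell\rfloor$ disjoint intervals of length $\ell$. Each has the low price throughout with probability at least $n^{-1/2}$, independently of the others. For large $T$, the longest run in a block therefore has length at least $\ell$ with probability at least $1/2$. The claim follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:mix}}
\begin{proof}
All weights remain positive. So the mixture bids on every item on which some rule bids, and the price of that item is positive and known to the buyer. She receives $\vv{x}_t=\sum_k\pi_{k,t}\vv{x}_t^k$. A utility is superadditive, homogeneous and nondecreasing. Applying this to finite partial sums gives $u_t(\vv{x}_t)\ge\sum_k\pi_{k,t}u_t(\vv{x}_t^k)$. The product of the right sides over $t$ telescopes, so
\[
\prod_{t=1}^Tu_t(\vv{x}_t)\ge\sum_k\pi_{k,1}\prod_{t=1}^Tu_t(\vv{x}_t^k).
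\]
Keep a single term of the sum and take logarithms.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:periodic}}
\begin{proof}
The virtual bundles have positive utility by Lemma~\ref{lem:step}. The benchmark is fixed on each residue class modulo $Q$. Apply Theorem~\ref{thm:main} to each copy in rule $Q$, and then apply Lemma~\ref{lem:mix}:
\[
\mathcal{R}_i\le\frac3{2(1+\rho)}\sum_{t=1}^{\min\{Q,T\}}\big(\Vert\vv{w}_{i,t}\Vert_1+MB_i\big)+B_i\log\big(Q(Q+1)\big).
\]
Sum over $i$ and use \eqref{eq:sum}.
\end{proof}

\section{Proofs in Section 6}\label{app:threshold}

We prove Theorem~\ref{thm:threshold}. The case $\rho>-1$ is Theorem~\ref{thm:main}. In both lower bounds the opponents choose the first two prices by Lemma~\ref{lem:fix}, and we write only the first two coordinates of each vector.

\subsection{The Case \texorpdfstring{$\rho<-1$}{rho below -1}}
\begin{proof}
\textbf{Upper bound.} Uniform bids give $\vv{x}_t\ge(B/M)\vv{1}$. Hence $\mathcal{R}\le TB(1+\log(M/B))$ for every $\vv{w}\le\vv{1}$.

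\textbf{Lower bound.} Let $r=-\rho>1$ and $u(\vv{x})=(x_1^{-r}+x_2^{-r})^{-1/r}$. In each period, a fresh fair coin selects the prices $(1/6,1/3)$ or $(1/3,1/6)$. The bundle $\vv{w}=(2B,2B)$ costs exactly $B$ in both cases. The function $\vv{b}\mapsto\E\log u(\vv{b}/\vv{p})$ is concave, nondecreasing and symmetric. So it is maximized over $b_1+b_2\le B$ at $(B/2,B/2)$. This bid buys the bundle $(3B,3B/2)$ or its mirror image. Therefore
\[
\E[\mathcal{R}]\ge\frac{TB}r\log\frac{(2/3)^r+(4/3)^r}2 ,
\]
and the logarithm is positive because $r>1$.
\end{proof}

\subsection{The Case \texorpdfstring{$\rho=-1$}{rho equal to -1}}
\begin{proof}
\textbf{Upper bound.} For a fixed $\vv{z}>0$, consider the rule that bids $B\vv{s}(\vv{z})$, with the shares taken under the current utility. By \eqref{eq:sub} with $\rho=-1$, its virtual bundle has utility at least
\[
u_t(\vv{z})\Big(\sum_{j:s_j>0}s_j\frac{z_jp_{j,t}}{Bs_j}\Big)^{-1}\ge\frac{B\,u_t(\vv{z})}{\ip{\vv{p}_t}{\vv{z}}}>0 .
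\]
Since $B\log(c/B)\le c-B$ for $c>0$, this rule has regret at most $0$ against $\vv{z}$.

Mix these rules over $\vv{z}=(B/T)\vv{k}$ with $\vv{k}\in\{1,2,\dots\}^M$, using the prior weights $\prod_j1/(k_j(k_j+1))$. Given $\vv{w}\in[0,1]^M$, take $k_j=\lfloor Tw_j/B\rfloor+1$. Then $\vv{w}\le\vv{z}\le\vv{w}+(B/T)\vv{1}$, so the regret against $\vv{w}$ exceeds the regret against $\vv{z}$ by at most $B$. Lemma~\ref{lem:mix} gives
\[
\mathcal{R}\le B+2BM\log(T/B+2).
\]

\textbf{Lower bound: the prices.} Let $u(\vv{x})=(1/x_1+1/x_2)^{-1}$. Let $\vv{m}_t$ be the average of $\vv{p}_1,\dots,\vv{p}_t$, and put $\vv{m}_0=\vv{p}_1=(1/4,1/4)$. Call a period $t\ge2$ \emph{active} if $\Vert\vv{m}_{t-1}-\vv{m}_0\Vert_2\le1/20$. In an inactive period set $\vv{p}_t=\vv{m}_{t-1}$. In an active period, draw a fresh uniform sign $\xi_t$ and set
\[
\vv{p}_t=\vv{m}_{t-1}+\frac{\xi_t}{20}\big(\sqrt{m_{1,t-1}},\,-\sqrt{m_{2,t-1}}\big).
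\]
In an active period $\vv{m}_{t-1}\in[0.2,0.3]^2$. Hence all prices, and all their averages, lie in $[1/6,1/3]^2$.

The averages form a martingale with increments $(\vv{p}_t-\vv{m}_{t-1})/t$. The squared norm of this increment is at most $0.6/(400t^2)$. By Chebyshev's inequality, any given period $t\ge2$ is inactive with probability at most $0.6\sum_{k\ge2}k^{-2}<1/2$.

\textbf{Lower bound: the buyer.} Put $S(\vv{m})=\sqrt{m_1}+\sqrt{m_2}$ and $F(\vv{m})=-2\log S(\vv{m})$. Condition on the past, and write $\vv{m}=\vv{m}_{t-1}$ and $S=S(\vv{m})$. The function
\[
\phi(\vv{b})=\E\log u(\vv{b}/\vv{p}_t)=-\E\log\big(p_{1,t}/b_1+p_{2,t}/b_2\big)
\]
is concave. At $b_j^\ast=B\sqrt{m_j}/S$, the sum $p_{1,t}/b_1^\ast+p_{2,t}/b_2^\ast$ equals $S^2/B$ for every possible $\vv{p}_t$. Hence
\[
\partial_j\phi(\vv{b}^\ast)=\frac{B}{S^2}\cdot\frac{m_j}{(b_j^\ast)^2}=\frac1B\qquad(j=1,2).
\]
So $\vv{b}^\ast$ maximizes $\phi$ over $b_1+b_2\le B$. Every strategy therefore satisfies
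\[
\E\log u(\vv{x}_t)\le\log B+\E F(\vv{m}_{t-1}).
\]

\textbf{Lower bound: the benchmark.} Let $w_j=B/\big(S(\vv{m}_T)\sqrt{m_{j,T}}\big)$, which is at most $3B\le1$. This bundle costs exactly $B$ at the average prices, and $\log u(\vv{w})=\log B+F(\vv{m}_T)$. Since $\vv{m}_1=\vv{m}_0$,
\[
\E[\mathcal{R}]\ge B\sum_{t=1}^T\E\big[F(\vv{m}_T)-F(\vv{m}_{t-1})\big]=B\sum_{t=2}^Tt\,\E\big[F(\vv{m}_t)-F(\vv{m}_{t-1})\big].
\]
In an inactive period the increment of $F$ is zero. In an active period, put $h=1/(20t)$. Then $m_{j,t}=m_{j,t-1}(1\pm h/\sqrt{m_{j,t-1}})$ with a uniform sign. The inequality $\frac12(\sqrt{1+c}+\sqrt{1-c})\le1-c^2/8$ for $|c|\le1$ shows that the conditional mean of $S(\vv{m}_t)$ is at most $(1-h^2/8)\,S(\vv{m}_{t-1})$. By Jensen's inequality, the conditional mean increment of $F$ is at least $-2\log(1-h^2/8)\ge h^2/4$. Each period $t\ge2$ is active with probability at least $1/2$, so
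\[
\E[\mathcal{R}]\ge\frac{B}{3200}\sum_{t=2}^T\frac1t .\qedhere
\]
\end{proof}

\end{document}
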